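# Self-tuned criticality and memorization thresholds in Restricted Boltzmann Machines with one hidden unit

Claude

*Autonomous unpublished manuscript*

## Abstract

A Restricted Boltzmann Machine (RBM) trained at low inference temperature may align its weights with a single training example. With binary weights the posterior is a Hopfield-type model, and this alignment can persist up to a number of examples $M$ proportional to the dimension $N$. We ask what is left of it when the norm of the weights is free and the likelihood is normalized exactly. We consider a student with one hidden unit, priors interpolating between Gaussian and binary, and data from a high-temperature teacher.

Suppose that the weight prior is neither binary nor Gaussian, the visible prior is not Gaussian, and the inference temperature is below the critical one. For $M$ between two powers $N^{\epsilon_0}$ and $N^{1-\epsilon_0}$, we prove that the posterior shrinks the weights until the student sits at its own critical point. One example then carries a positive fraction of the total squared overlap below an explicit threshold for $M$, and none does above it. The transition is discontinuous. The threshold is of order $N^{1/3}$ for a Gaussian hidden unit and of order $N^{1/4}$ when the hidden unit has a binary component. For $M$ proportional to $N$, all overlaps with the examples are $O(\sqrt{\log N/N})$.

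## Highlights

In the setting of the abstract:

- The posterior of an RBM with soft weights is analyzed rigorously, without a spherical constraint.
- On sub-extensive datasets, the normalization of the likelihood tunes the student to criticality.
- Example retrieval ends at an explicit dataset size, of order $N^{1/3}$ or $N^{1/4}$ according to the hidden prior.
- There is no equilibrium example retrieval at positive load.

## 1. Introduction

An RBM with visible units $\boldsymbol s\in\mathbb R^N$, one hidden unit $\tau$ and weights $\boldsymbol\xi\in\mathbb R^N$ generates data according to

$$
P(\boldsymbol s|\boldsymbol\xi)=z(\boldsymbol\xi)^{-1}P(\boldsymbol s)\,\mathbb E_\tau\exp\Big(\sqrt{\beta/N}\;\tau\,\boldsymbol\xi\cdot\boldsymbol s\Big).\tag{1}
$$

With several hidden units and fixed random weights, such machines are generalized Hopfield networks [3]. For the standard Hopfield network this *direct problem* is well understood. Its replica phase diagram was obtained in [5], retrieval at small load was proved in [6, 7], the critical temperature was studied in [8], and the limiting free energy was recently identified in [9].

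The *inverse problem* is to infer the weights from $M$ examples. In the teacher-student setting [1–4] the posterior resembles a Hopfield model whose patterns are the examples. Its phase diagram therefore contains an *example retrieval* (eR) region, at low temperature and small load $\alpha=M/N$, where the student memorizes one example.

The posterior also contains the factor $z(\boldsymbol\xi)^{-M}$, which is constant for binary weights. For soft weights, Manzan and Tantari [1] argue at the replica level that this factor holds the self-overlap $d=|\boldsymbol\xi|^2/N$ at $1$. They then replace it by a spherical constraint and find an eR region at positive load [1, Sec. 5.5].

In this paper we keep the factor as it is, and ask up to which dataset size the student memorizes. For fixed weights, the machine (1) orders when $\beta\Omega_\tau d>1$, where $\Omega_\tau$ is the Gaussian fraction of the hidden prior [3]. In that region $z$ is exponentially large, so the normalization opposes any prior that favors order. Under the assumptions of Section 2, we prove that this conflict pins $\beta\Omega_\tau d$ at $1$ on sub-extensive datasets. Memorization survives in a weakened form, with an overlap of order $M^{-1/2}$, and ends abruptly at $M\asymp N^{1/3}$ or $M\asymp N^{1/4}$. We compute both thresholds with their constants. In particular, the exact posterior and its spherical version are not equivalent at low temperature.

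The closest study that retains the normalization is that of Tulinski et al. [10], on spherical Boltzmann machines with finitely many relevant data directions. There the partition function pushes the top eigenvalues of the couplings towards the bulk. That model is rotation invariant, whereas the selection of one example found here comes from non-Gaussian priors. The tendency of inferred models to be near-critical was discussed, through the Fisher information, in [11], and a Curie–Weiss model that tunes itself to criticality was constructed in [12]. Our effective model is related to the spherical spin glass [13], to the quartic spherical Hopfield model [14], and to the expansion near the critical temperature in [5].

Section 2 fixes the model and the order parameters. Section 3 determines the self-overlap and reduces the posterior to an effective free energy. Section 4 gives the phase transitions. The proofs are in the appendices.

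## 2. The Teacher-Student framework

Following [1], let $P_\Omega$ be the law of $\sqrt\Omega\,\zeta+\sqrt{1-\Omega}\,\zeta'$, with $\zeta$ standard Gaussian and $\zeta'$ an independent uniform sign. The visible units have prior $P_{\Omega_s}$. The student has weight prior $P_{\Omega_\xi}$, hidden prior $P_{\Omega_\tau}$ and inverse temperature $\beta$. The teacher's parameters carry a hat.

The teacher draws $\hat{\boldsymbol\xi}$ from its prior and generates $M$ independent examples $\boldsymbol s^a$, which form the rows of an $M\times N$ matrix $S$. The student samples from

$$
P(d\boldsymbol\xi|S)=Z^{-1}\,P_{\Omega_\xi}^{\otimes N}(d\boldsymbol\xi)\;z(\boldsymbol\xi)^{-M}\prod_{a=1}^M\mathbb E_\tau\exp\Big(\sqrt{\beta/N}\;\tau\,\boldsymbol\xi\cdot\boldsymbol s^a\Big).\tag{2}
$$

Weights with infinite normalization are discarded, for both machines. We always assume that the teacher is at high temperature, $\hat\beta\Omega_{\hat\tau}<1$. Except in Section 4.4, we also assume

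$$
0<\Omega_\xi<1,\qquad \Omega_s<1,\qquad B:=\beta\Omega_\tau>1,\qquad N^{\epsilon_0}\le M\le N^{1-\epsilon_0}\tag{H}
$$

for some $\epsilon_0>0$. Priors and temperatures are fixed as $N\to\infty$. Limits are in probability under the joint law of the teacher, the data and a posterior sample. "Whp" means with probability tending to one.

The order parameters are

$$
d=\frac{|\boldsymbol\xi|^2}{N},\qquad p_a=\frac{\boldsymbol\xi\cdot\boldsymbol s^a}{N},\qquad Y=\frac{\max_a p_a^2}{\sum_a p_a^2}.
$$

We say that the student *singles out one example* if $Y$ has a positive limit and the second largest of the ratios $p_a^2/|\boldsymbol p|^2$ tends to zero.

## 3. Self-overlap and effective free energy

The results involve the weight prior after a Gaussian tilt that brings the student to criticality. Define $\Omega_*\in(0,1)$ and $\theta>0$ by

$$
\frac{1-\Omega_*}{\Omega_*^2}=\frac{1-\Omega_\xi}{B\,\Omega_\xi^2},\qquad \theta=\frac1{\Omega_*}-\frac1{B\Omega_\xi}.\tag{3}
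$$

Let $\kappa=2(1-\Omega_s)^2$ and $\mu_*=3-2(1-\Omega_*)^2$, and set

$$
D=\frac{\theta\kappa\mu_*}{6},\qquad g=\frac{\kappa(3-\mu_*)}{6}\in\Big(0,\frac23\Big),\qquad b=\sqrt{\frac{1-\Omega_\tau}{\Omega_\tau}}.\tag{4}
$$

Finally, let $\rho$ be any sequence such that

$$
\rho\asymp \frac1M+\Big(\frac MN\Big)^{1/2}+\Big(\frac{b^2M}{N}\Big)^{1/3}.\tag{5}
$$

**Theorem 1.** *Under (H),*

$$
\beta\Omega_\tau\, d=1+\frac DM+o(\rho).
$$

*In particular $d\to1/(\beta\Omega_\tau)<1$.*

Two terms compete in the proof. With $\delta=Bd-1$, the prior contributes $N\theta\delta/2$ to the log-posterior and the normalization contributes $-NM\theta\delta_+^2/(4D)$. Their sum is maximal at $\delta=D/M$.

This small excess over the critical point is all that is available for retrieval. With $W=SS^{\mathsf T}/N$, define for $u\in\mathbb R^M$

$$
\begin{aligned}
\mathcal H(u)={}&\frac{D}{2M\rho}|u|^2-\frac14|u|^4+\frac g4\sum_au_a^4\\
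&+\frac{u^{\mathsf T}(W-I)u}{2\rho}+\frac1{N\rho^2}\sum_a\log\cosh\big(b\sqrt{N\rho}\,u_a\big).
\end{aligned}\tag{6}
$$

Let $\mathcal G_K$ be the probability measure on $\{|u|\le K\}$ with density proportional to $e^{N\rho^2\mathcal H(u)}$.

**Theorem 2.** *Assume (H) and fix any sufficiently large $K$. Let $E_N$ be deterministic sets such that, for some $c>0$, $\mathcal G_K(E_N)\ge1-e^{-cN\rho^2}$ whp. Then the Euclidean distance from $\sqrt{B/\rho}\;\boldsymbol p$ to $E_N$ tends to zero.*

The term $\sum_a u_a^4$ favors a single example. The two terms on the second line of (6) favor spreading the overlap, and each produces a transition.

## 4. Exploring the hidden prior: the end of example retrieval

### 4.1 Transition to the spin glass phase

For a Gaussian hidden unit $b=0$, and retrieval competes with the random correlations between examples. Consider the strictly convex function

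$$
\mathsf t(\chi)=\frac{1-g}{g\chi}+\frac{\chi}{g(1-\chi^2)},\qquad 0<\chi<1.
$$

For $t\ge\min\mathsf t$, let $\chi=\chi(t)$ be the smallest solution of $\mathsf t(\chi)=t$, with $\chi(\infty)=0$. We will show that

$$
\Delta(t)=\frac{t(1-\chi)^2}{2\chi}-\frac{1-g}{4g\chi^2}-\frac14+\frac12\log\chi\tag{7}
$$

has a unique zero $t_c$.

**Theorem 3.** *Assume (H), $\Omega_\tau=1$ and $D\sqrt N/M^{3/2}\to t\in[0,\infty]$.*

- *If $t>t_c$, the student singles out one example, and with $\chi=\chi(t)$,*
$$
Y\to\frac{1-\chi^2}{1+g\chi^2(1-\chi^2)},\qquad M\max_ap_a^2\to\frac DB\,\frac{1-\chi^2}{1-g+g\chi^2}.
$$
- *If $t<t_c$, then $Y\to0$.*

The order parameter therefore jumps at

$$
M_c=(D/t_c)^{2/3}\,N^{1/3}.\tag{8}
$$

### 4.2 Transition to the mixture phase

A binary component in the hidden unit rewards $\sum_a|p_a|$, and this destroys retrieval earlier. Let $w_c$ be the unique root in $(0,1/9)$ of the first equation below, and define $\lambda_c$ by the second:

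$$
27g\,w_c^2(1-w_c)=(1-g)(1-9w_c),\qquad \lambda_c=\frac{g}{1-g}\sqrt{w_c}\,(1-w_c).\tag{9}
$$

**Theorem 4.** *Assume (H), $\Omega_\tau<1$ and $bM^2/(D^{3/2}\sqrt N)\to\lambda\in[0,\infty]$.*

- *If $\lambda<\lambda_c$, the student singles out one example. With $w\in[0,w_c)$ solving $g\sqrt w\,(1-w)=(1-g)\lambda$,*
$$
Y\to\frac{1-w}{1-gw},\qquad M\max_ap_a^2\to\frac DB\,\frac{1-w}{1-g}.
$$
- *If $\lambda>\lambda_c$, then $Y\to0$. The student is a symmetric mixture of the examples, in the sense that $(\sum_a|p_a|)^2/(M|\boldsymbol p|^2)\to1$.*

The jump now occurs at

$$
M_c=\big(\lambda_cD^{3/2}/b\big)^{1/2}\,N^{1/4}.\tag{10}
$$

### 4.3 The role of the weight and data priors

The hidden prior selects the exponent, while $\Omega_\xi$ and $\Omega_s$ enter the constants. In particular, $g$ is proportional to the product of the fourth cumulants of the visible prior and of the tilted weight prior. The parameters $\hat\beta$, $\Omega_{\hat\xi}$ and $\Omega_{\hat\tau}$ do not appear. This contrasts with the critical size for generalization found in [1], which depends only on the teacher.

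As an illustration, binary data with $\Omega_\xi=1/2$, $\Omega_\tau=1$ and $\beta=2$ give $D\approx0.558$, $g\approx0.097$ and $M_c\approx0.067N^{1/3}$. As a check on the formulas, the boundary value $g=2/3$ gives $\min\mathsf t\approx1.95$ and $t_c\approx2.6$. These are the constants found in [5] for the Hopfield model near its critical temperature.

### 4.4 Extensive datasets

At positive load, any Gaussian component in the weight prior removes the equilibrium eR phase.

**Proposition 5.** *Let $\Omega_\xi>0$, $\Omega_\tau>0$, $\hat\beta\Omega_{\hat\tau}<1$ and $M/N\to\alpha\in(0,\infty)$. For every $\beta>0$ and every $\Omega_s$ there is a constant $C$ such that whp*

$$
\max_a|p_a|\le C\sqrt{\log N/N}.
$$

## 5. Conclusions

Under (H), the normalization of the likelihood regularizes the weights by bringing the student to its critical point. The remaining tendency to order is of size $1/M$. It selects one example only up to the sub-extensive sizes (8) and (10). A spherical constraint at $d=1$ suppresses this mechanism.

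These results describe the equilibrium posterior with one hidden unit. They do not address metastable states or the behavior exactly at the thresholds, and Theorems 1–4 exclude purely Gaussian weights or visible units. A natural next question is whether the exponents change when the number of hidden units grows with $N$.

## Appendix A. Derivation of the effective free energy

### Rescaled variables

Constants $c,C>0$ may change from line to line, and $L=\log N$. By (5),

$$
M^{-1}\le C\rho,\qquad M\le CN\rho^2,\qquad b^2M\le CN\rho^3,\qquad \rho\le N^{-c}.\tag{A1}
$$

Put $\eta=\sqrt B\,\boldsymbol\xi$, let $P$ be the prior of $\eta_i$, and write

$$
x=\frac{|\eta|^2}{N}=Bd,\qquad\delta=x-1,\qquad\mu=\frac1N\sum_i\eta_i^4,\qquad h=\frac{S\eta}{\sqrt N}=\sqrt{NB}\,\boldsymbol p.
$$

After division by $\sqrt{\Omega_\tau}$, the hidden unit has law

$$
\varpi(dr)=(2\pi)^{-1/2}e^{-(r^2+b^2)/2}\cosh(br)\,dr,
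$$

with log-Laplace transform $\psi(r)=r^2/2+\log\cosh(br)$. The posterior is the $\eta$-marginal of

$$
Z^{-1}z(\eta)^{-M}e^{f\cdot\eta}\,P^{\otimes N}(d\eta)\,\varpi^{\otimes M}(d\tau),\qquad f=S^{\mathsf T}\tau/\sqrt N,\tag{A2}
$$

where now $\tau\in\mathbb R^M$. The *weight* of a set is its measure under (A2) multiplied by $Z$. We write $y=|\tau|^2/N$. Given $\eta$, the $\tau_a$ are independent mixtures of the laws $\mathcal N(h_a\pm b,1)$, so whp

$$
|\tau-h|^2\le CM.\tag{A3}
$$

The visible prior has log-Laplace transform $\Lambda(r)=\Omega_sr^2/2+\log\cosh(\sqrt{1-\Omega_s}\,r)$. This function is even and convex, and $\Lambda(r)/r^2$ is non-increasing in $|r|$. It satisfies

$$
r^2/2-\kappa r^4/24\le\Lambda(r)\le r^2/2,
$$

and the lower bound is exact up to $O(r^6)$. We have

$$
z(\eta)=\int e^{A(r)}\varpi(dr),\qquad A(r)=\sum_i\Lambda(r\eta_i/\sqrt N).
$$

Thus $z\ge1$, $z$ is non-decreasing in each $|\eta_i|$, and $z$ is invariant under permutations and sign changes.

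### The dataset

**Lemma A.1.** *Under (H), the total variation distance between the law of $S$ and $P_{\Omega_s}^{\otimes MN}$ tends to zero.*

*Proof.* Let $v=\sqrt{\hat\beta/N}\,\hat{\boldsymbol\xi}$. Condition on the sign-symmetric event

$$
\max_i|\hat\xi_i|\le L,\qquad |v|\le C,\qquad \Omega_{\hat\tau}|v|^2\le1-c,
$$

which holds whp. An example is generated in two steps. First, $r$ is drawn from the symmetric law proportional to $P_{\Omega_{\hat\tau}}(dr)e^{\sum_i\Lambda(rv_i)}$, which has Gaussian tails. Then the $s_i$ are drawn independently, with densities $e^{rv_is_i-\Lambda(rv_i)}$ relative to $P_{\Omega_s}$. Conditioning each $r$ on $|r|\le L$ costs $o(1)$ in total variation.

The density of the resulting dataset has second moment

$$
\mathbb E_{v,v'}\Big(\mathbb E_{r,r'}\exp\sum_i\big[\Lambda(rv_i+r'v_i')-\Lambda(rv_i)-\Lambda(r'v_i')\big]\Big)^M,
$$

where primes denote independent copies. The sum equals $rr'\,v\cdot v'+O(L^8/N)$. By symmetry, the inner expectation is at most $\exp(L^4(v\cdot v')^2/2+CL^8/N)$. Given the absolute values of the entries, $v\cdot v'$ is a Rademacher sum of variance at most $CL^4/N$. The second moment is therefore at most $e^{CML^8/N}(1-CML^8/N)^{-1/2}$, which tends to $1$. ∎

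In Appendices A and B we may thus take the entries of $S$ to be independent with law $P_{\Omega_s}$. Denote the columns by $s_i\in\mathbb R^M$. Whp,

$$
\|W-I\|\le C\sqrt{M/N},\qquad |Sv|^2\le C(M+jL)|v|^2\tag{A4}
$$

for all $j$ and all $v$ with $j$ nonzero entries. This follows by a union bound from [15, Thm. 4.6.1]: the singular values of an $n\times j$ matrix with independent, centered, isotropic sub-Gaussian rows are within $C(\sqrt j+r)$ of $\sqrt n$, with probability at least $1-2e^{-r^2}$.

Moreover, whp and uniformly over unit vectors $e\in\mathbb R^M$,

$$
\frac1N\sum_i\min\{(e\cdot s_i)^4,L^4\}=3-\kappa\sum_ae_a^4+O(N^{-c}).\tag{A5}
$$

Indeed, $\mathbb E(e\cdot s_i)^4=3-\kappa\sum_a e_a^4$, and truncation changes this by $O(e^{-cL^2})$. Hoeffding's inequality bounds the deviations by $CL^4\sqrt{ML/N}$ on an $N^{-2}$-net of size $e^{CML}$. Since $\max_i|s_i|\le N$ whp, passing from the net to the sphere costs $O(L^3/N)$.

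### Student normalization

For $k\ge0$, put $\omega(k)=\log\int e^{-kr^2/2}P(dr)$ and $\nu_k(dr)=e^{-kr^2/2-\omega(k)}P(dr)$. Each $\nu_k$ is a symmetric mixture of two Gaussians. Denoting its variance by $v(k)$, we get

$$
\int e^{ar}\nu_k(dr)\le e^{v(k)a^2/2}\qquad(a\in\mathbb R).\tag{A6}
$$

We have $v=-2\omega'$, $v'<0$ and $v(0)=B>1$. Comparing densities, (3) says that $\nu_\theta=P_{\Omega_*}$. Hence $v(\theta)=1$, $\theta>0$, and $\nu_\theta$ has fourth moment $\mu_*$. The convex function $k/2+\omega(k)$ attains its minimum $J$ at $\theta$, and

$$
P^{\otimes N}(d\eta)=e^{N[k/2+\omega(k)+k\delta/2]}\,\nu_k^{\otimes N}(d\eta).\tag{A7}
$$

Let $\mathcal C=\{\eta:\max_i|\eta_i|\le L\}$.

**Lemma A.2.** *For every $\eta\ne0$ and every dataset,*

$$
\log z(\eta)\ge\frac{3N\delta_+^2}{2\kappa\mu}-\frac{b^2}2,\qquad\quad\log Z\ge NJ+\frac{N\theta D}{4M}-o(N\rho).
$$

*Proof.* A Gaussian shift, Jensen's inequality and the convexity of $A$ give, for every $r$,

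$$
\log z+\frac{b^2}2\ge\log\mathbb E\, e^{A(r+\zeta)-r\zeta-r^2/2}\ge A(r)-\frac{r^2}2\ge\frac{\delta r^2}2-\frac{\kappa\mu r^4}{24N}.
$$

Optimizing over $r$ proves the first bound.

For the second, $\psi\ge0$ implies $Z\ge\int z^{-M}dP^{\otimes N}$. Fix a small $\epsilon>0$ and restrict this integral to

$$
\eta\in\mathcal C,\qquad|\mu-\mu_*|\le\epsilon,\qquad -3\epsilon\rho\le\delta-D/M\le-2\epsilon\rho.
$$

Choose $k=\theta+O(\rho)$ with $v(k)=1+D/M-5\epsilon\rho/2$. Since $N\rho^2\to\infty$, this set has $\nu_k^{\otimes N}$-probability tending to one.

On this set, $\Gamma(r)=x/2-A(r)/r^2$ is non-decreasing in $|r|$. For $r^2\le N/\sqrt M$ it equals $(1+o(1))\kappa\mu r^2/(24N)$. For larger $r^2$ it therefore exceeds $D/(2M)$. Consequently,

$$
\sup_r r^2\Big(\frac D{2M}-\Gamma(r)\Big)\le(1+C\epsilon)\frac{N\theta D}{4M^2}.
$$

Since $A(r)-r^2/2\le r^2(D/(2M)-\Gamma(r))-\epsilon\rho r^2$, we obtain

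$$
M\log z\le(1+C\epsilon)\frac{N\theta D}{4M}+M\log\int e^{-\epsilon\rho r^2+b|r|}dr.
$$

The last term is at most $CML+Mb^2/(4\epsilon\rho)$, which is $o(N\rho)$ by (A1). Now (A7) gives $\log Z\ge NJ+N\theta D/(4M)-C\epsilon N\rho$ for large $N$, and $\epsilon$ is arbitrary. ∎

### A priori bounds

Let $y_0=N^{-c_0}$, with $c_0>0$ small enough that $\rho=o(y_0)$, and define

$$
\mathcal T=\{\tau:\ y\le y_0,\ \max_i|f_i|\le L\sqrt y\}.
$$

**Lemma A.3.** *If $c_0$ is small enough, $(\eta,\tau)\in\mathcal C\times\mathcal T$ whp.*

*Proof. Step 1: crude bounds.* Each likelihood ratio $e^{\psi(h_a)}/z$ has mean at most one over the data. The expected weight of $\{x>C_1\}$ is thus at most $P^{\otimes N}(x>C_1)$, which decays at an arbitrarily large exponential rate as $C_1$ grows. Since $Z\ge e^{-CN}$, we have $x\le C_1$ whp for a suitable $C_1$.

By (A3) and (A4), it follows that $y\le C_2$ and $\sum_a\psi(h_a)\le CN$ whp. Comparing again with $Z\ge e^{-CN}$ gives $\log z\le CN/M$ whp.

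*Step 2: $y\le y_0$.* Work on the events of Step 1. Write $\eta=\eta'+\eta''$, where $\eta'$ keeps the entries of absolute value at most $M^{1/8}$. Then $z(\eta')\le z(\eta)$ and $\mu(\eta')\le C_1M^{1/4}$, so Lemma A.2 gives

$$
|\eta'|^2\le N(1+M^{-1/4}).\tag{A8}
$$

The vector $\eta''$ has at most $C_1NM^{-1/4}$ nonzero entries. Hence (A4) gives $|f\cdot\eta''|\le N^{1-c}$.

For $k\in[\theta,\theta+1]$, the integral of $e^{f\cdot\eta'}$ against $P^{\otimes N}$ over the set (A8) is, by (A6), at most

$$
e^{Nk(1+M^{-1/4})/2}\prod_i\Big[e^{\omega(k)+v(k)f_i^2/2}+P(|\eta_1|>M^{1/8})\Big].
$$

The last probability is smaller than any negative power of $N$. Take $k=\theta+c_1y$ with $c_1$ small. Then $k/2+\omega(k)\le J+Cc_1^2y^2$ and $v(k)\le1-cc_1y$. We also have $z\ge1$ and $|f|^2\le Ny(1+C\sqrt{M/N})$, and the density of $\varpi^{\otimes M}$ is at most $e^{-Ny/2+b\sqrt{MNy}}$.

The weight per unit volume in $\tau$ is therefore at most $\exp(NJ-cNy^2+N^{1-c})$. The ball $\{y\le C_2\}$ has volume at most $e^{CML}$. Comparing with Lemma A.2 proves $y\le y_0$ whp for small $c_0$.

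*Step 3: removal of one site.* Let $\langle\cdot\rangle_i$ be the measure (A2), renormalized after deleting the factor $e^{f_i\eta_i}$. It is independent of $s_i$. Given the other variables, $\eta_i$ has law $P$ reweighted by $z^{-M}$, which is even and non-increasing in $|\eta_i|$. Thus $\langle e^{f_i\eta_i}\rangle_i\ge1$, and the conditional law of $|\eta_i|$ is stochastically dominated by its prior law.

For fixed $\tau$, the variable $f_i$ is sub-Gaussian with variance proxy $y$. Averaging over $s_i$ gives

$$
\begin{aligned}
\mathbb P(y\le y_0,\,|\eta_i|>L)&\le\int_{|r|>L}e^{y_0r^2/2}P(dr)\le e^{-cL^2},\\
\mathbb P(y\le y_0,\,|f_i|>L\sqrt y)&\le\sup_{\tau:\,y\le y_0}\mathbb E_{s_i}\big[e^{Bf_i^2/2}\mathbf 1_{|f_i|>L\sqrt y}\big]\le e^{-cL^2}.
\end{aligned}\tag{A9}
$$

A union bound over $i$ finishes the proof. ∎

### Averaging over signs and permutations

Since $z^{-M}P^{\otimes N}$ is invariant under signed permutations, on invariant sets of weights we may replace $e^{f\cdot\eta}$ by

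$$
\Psi(f,\eta)=\mathbb E_\sigma\prod_i\cosh(f_i\eta_{\sigma(i)}),
$$

where $\sigma$ is a uniform permutation. This separates the data from the normalization.

**Lemma A.4.** *On the events (A4) and (A5), uniformly on $\mathcal C\times\mathcal T$,*

$$
\log\Psi=\frac x2|f|^2-\frac{x^2}4Ny^2+\frac{\kappa(3x^2-\mu)}{24N}\sum_a\tau_a^4+o(Ny^2).
$$

*Proof.* We first show, using Stein's exchangeable pair [16], that if $|X_{ij}|\le\varepsilon\le1$ and $U=\sum_iX_{i\sigma(i)}$, then

$$
\log\mathbb Ee^U=\mathbb EU+\tfrac12\operatorname{Var}U+O(N\varepsilon^3).\tag{A10}
$$

Subtracting row and column means shifts $U$ by a constant. We may therefore assume that all row and column sums vanish, with entries $O(\varepsilon)$. In that case $\operatorname{Var}U=\sum_{ij}X_{ij}^2/(N-1)$ [17].

For $r\in[0,1]$, let $\mathbb E_r$ be the expectation tilted by $e^{rU}$, and put

$$
U_{ik}=X_{i\sigma(i)}+X_{k\sigma(k)}-X_{i\sigma(k)}-X_{k\sigma(i)}.
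$$

Then $\sum_{ik}U_{ik}=2NU$. Exchanging $\sigma(i)$ and $\sigma(k)$ lowers $U$ by $U_{ik}$ and reverses the sign of $U_{ik}$. Hence

$$
\mathbb E_rU=\frac1{2N}\sum_{ik}\mathbb E_r\big[U_{ik}\tanh(rU_{ik}/2)\big].
$$

Differentiating at $r=0$ gives $\operatorname{Var}U=(4N)^{-1}\sum_{ik}\mathbb EU_{ik}^2$.

Under $\mathbb E_r$, the pair $(\sigma(i),\sigma(k))$ has density $1+O(\varepsilon)$ relative to its uniform law. Indeed, composition with a permutation of at most four points maps any level set of the pair bijectively onto any other, and changes $U$ by $O(\varepsilon)$. It follows that $\mathbb E_rU=r\operatorname{Var}U+O(N\varepsilon^3)$. Integration in $r$ proves (A10).

Now take $X_{ij}=\log\cosh(f_i\eta_j)$ and $\varepsilon=yL^4$. We have $X_{ij}=f_i^2\eta_j^2/2-f_i^4\eta_j^4/12+O(\varepsilon^3)$, and the doubly centered matrix is $\frac12(f_i^2-|f|^2/N)(\eta_j^2-x)+O(\varepsilon^2)$. Therefore

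$$
\log\Psi=\frac x2|f|^2+\frac{\mu-3x^2}{24}\sum_if_i^4-\frac{\mu-x^2}{8N}|f|^4+O(N\varepsilon^3+\varepsilon^2).
$$

Insert (A4), and (A5) with $e=\tau/|\tau|$, noting that the truncation is inactive on $\mathcal T$. Since $x^2\le\mu\le L^4$ and $y\le y_0$, all errors are $o(Ny^2)$. ∎

### Proof of Theorem 1

Because $\kappa\le2$ and $\mu\ge x^2$, the two quartic terms in Lemma A.4 sum to at most $-x^2Ny^2/12$. On $\mathcal C\times\mathcal T$, the product of $\Psi$ and the density of $\varpi^{\otimes M}$ thus has logarithm at most

$$
N\Big[\frac\delta2y-\frac{x^2}{12}y^2+o(y^2)+CL^2\rho y+C\rho^{3/2}\sqrt y\Big]\le N\big[y_0\delta_++CL^4\rho^2\big].
$$

Here we used $\delta y/2-x^2y^2/12\le y_0\delta_+-cy^2$, which is checked separately for $x\le1/2$ and $x\ge1/2$.

Integrate over $\mathcal T$ and apply (A1), (A7) and Lemma A.2. For every invariant $E\subset\mathcal C$, the weight of $E\times\mathcal T$ is at most

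$$
e^{NJ+o(N\rho)}\int_E\exp\Big(N\Big[\frac{\theta\delta}2-\frac{3M\delta_+^2}{2\kappa\mu}+y_0\delta_+\Big]\Big)d\nu_\theta^{\otimes N}.\tag{A11}
$$

The bracket never exceeds $CL^4/M$. By Hoeffding's inequality, $\mathcal C\cap\{|\mu-\mu_*|>\epsilon'\}$ has $\nu_\theta^{\otimes N}$-measure at most $2e^{-c\epsilon'^2N/L^8}$ for each fixed $\epsilon'>0$. Hence $\mu\to\mu_*$ under the posterior.

If $|\mu-\mu_*|\le\epsilon'$, the first two terms in the bracket sum to at most $M^{-1}\phi(M\delta)$, where

$$
\phi(X)=\frac\theta2X-\frac{\theta\mu_*}{4D(\mu_*+\epsilon')}X_+^2.
$$

This function is concave. At $\epsilon'=0$ its unique maximum is $\phi(D)=\theta D/4$. Fix $\epsilon>0$ and recall that $M\rho\ge c$. For small $\epsilon'$, continuity and concavity give

$$
\phi(X)\le\theta D/4-c_\epsilon|X-D|\qquad\text{whenever }|X-D|\ge\epsilon M\rho.
$$

On $\{|\delta-D/M|\ge\epsilon\rho\}$, the bracket in (A11) is therefore at most $\theta D/(4M)-c'_\epsilon\rho$. By the lower bound on $Z$, this set has vanishing posterior probability. ∎

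### Proof of Theorem 2

We have shown that, for some $\epsilon_N\to0$, the weights lie whp in the invariant set

$$
\{\eta\in\mathcal C:\ |\delta-D/M|\le\epsilon_N\rho,\ |\mu-\mu_*|\le\epsilon_N\}.
$$

Condition on this set and on $\tau\in\mathcal T$, and put $u=\tau/\sqrt{N\rho}$. By Lemma A.4, the density of $u$ is proportional to

$$
\mathbf 1_{\mathcal T}\exp\big(N\rho^2[\mathcal H(u)+o(1+|u|^4)]\big),\tag{A12}
$$

with a uniform error term.

The column $s_i$ enters $\mathcal G_K$ only through the factor $e^{f_i^2/2}\ge1$. Deleting this factor and arguing as in the second line of (A9) gives $\mathcal G_K(\mathcal T)\to1$.

By (A1) and (A4), $\mathcal H\ge-C$ on the unit ball. Since $g<2/3$, the bracket in (A12) is at most $-|u|^4/20$ for $|u|\ge K$, if $K$ is large. The relative mass of $\{|u|>K\}$ is thus at most

$$
2\sum_{j\ge\lfloor K\rfloor}(j+1)^Me^{-N\rho^2(j^4/20-C)}.
$$

This tends to zero for large fixed $K$, because $M\le CN\rho^2$.

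Inside the ball, the normalized measure (A12) is at most $e^{o(N\rho^2)}\mathcal G_K$. Hence $u\in E_N$ whp. Finally, (A3) gives $|u-\sqrt{B/\rho}\,\boldsymbol p|^2\le CM/(N\rho)\to0$. ∎

## Appendix B. Solution of the effective model

In each case $K$ is taken large enough that the maximizers found below lie inside the ball.

### Hidden units with a binary component

We prove Theorem 4. The same argument with $\lambda=0$ proves the case $t=\infty$ of Theorem 3.

If $\lambda<\infty$, choose $\rho=D/M$ and set $(A_1,A_2)=(1,\lambda)$. If $\lambda=\infty$, choose $\rho=(b^2M/N)^{1/3}$ and set $(A_1,A_2)=(0,1)$. In all these cases $M=o(N\rho^2)$. Using (A4) and $\log\cosh r=|r|+O(1)$, we get, uniformly on the ball,

$$
\mathcal H(u)=\frac{A_1}2|u|^2-\frac14|u|^4+\frac g4\sum_au_a^4+\frac{A_2}{\sqrt M}\sum_a|u_a|+o(1).
$$

The main term is Lipschitz, uniformly in $M$. A ball of radius $\epsilon$ has relative volume $(\epsilon/K)^M=e^{-o(N\rho^2)}$. So Theorem 2 applies to the set where the main term is within any fixed positive distance of its maximum.

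Let $R$ be the sum of those $u_a^2$ that exceed $M^{-1/2}$. Let $R_1$ be the largest term of this sum, or zero if the sum is empty, and let $w=|u|^2-R$. There are at most $K^2\sqrt M$ such coordinates, so they contribute $o(1)$ to $M^{-1/2}\sum_a|u_a|$. The others contribute some $j\le\sqrt w$. Hence

$$
\mathcal H(u)\le F(R,w)-\frac g4R(R-R_1)-A_2(\sqrt w-j)+o(1),\tag{B1}
$$

where

$$
F(R,w)=\frac{A_1}2(R+w)-\frac14(R+w)^2+\frac g4R^2+A_2\sqrt w.
$$

The value $F(R,w)$ is attained, up to $o(1)$, at $u=(\sqrt R,\sqrt{w/M},\dots,\sqrt{w/M})$. When $F$ has a unique maximizer, $(R,w)$ therefore converges to it. By (B1), also $R-R_1\to0$, and $\sqrt w-j\to0$ if $A_2>0$.

For $(A_1,A_2)=(0,1)$, the unique maximizer is $(R,w)=(0,1)$. For $(A_1,A_2)=(1,\lambda)$, optimization in $R$ gives $R=(1-w)_+/(1-g)$. With $q=\sqrt w$, the function $F-1/4$ becomes

$$
F_-(q)=\frac{g(1-q^2)^2}{4(1-g)}+\lambda q\quad(q\le1),\qquad F_+(q)=-\frac{(1-q^2)^2}4+\lambda q\quad(q\ge1).
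$$

At $\lambda=0$ the unique maximizer is $q=0$. For $\lambda>0$, $F_+$ is strictly concave, while $F_-'$ is convex and positive at $0$ and $1$. The only candidates are the root $q_+>1$ of the first equation below and, when it exists, the smallest positive root $q_-$ of the second:

$$
q_+(q_+^2-1)=\lambda,\qquad\frac g{1-g}\,q_-(1-q_-^2)=\lambda.\tag{B2}
$$

The difference $\max F_+-\max F_-$ is strictly increasing in $\lambda$, because $q_+>1$. It is negative at $\lambda=0$ and positive for large $\lambda$, so it vanishes exactly once.

By (B2), $F_\pm(q_\pm)=\lambda(q_\pm^{-1}+3q_\pm)/4$. At the crossing we therefore have $q_+q_-=1/3$, and substitution in (B2) gives (9) with $w_c=q_-^2$.

For $\lambda<\lambda_c$, the maximizer is $w=q_-^2$ and $R=(1-w)/(1-g)$. Then $Y\to R/(R+w)$ and $M\max_ap_a^2\to DR/B$, and the second largest $u_a^2$ vanishes because $R-R_1\to0$. For $\lambda>\lambda_c$, the maximizer has $R=0$ and $w>0$, and $j\to\sqrt w$ gives the symmetric mixture. ∎

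### Gaussian hidden units

It remains to prove Theorem 3 for $t<\infty$. Choose $\rho=\sqrt{M/N}$ and put $G=\sqrt{N/M}\,(W-I)$. Then $N\rho^2=M$ and

$$
\mathcal H(u)=\frac t2|u|^2-\frac14|u|^4+\frac g4\sum_au_a^4+\frac12u^{\mathsf T}Gu+o(1).
$$

We use the following consequence of [18, Thms. 2.5 and 2.10, Rem. 2.7]. It holds for independent centered entries with unit variance and bounded moments of every order, when $N^{\epsilon_0}\le M\le N^{1-\epsilon_0}$. The spectral measure of $G$ converges to the semicircle law on $[-2,2]$, and $\|G\|\to2$. Moreover, for fixed $\chi\in(0,1)$ and $\ell=\chi+1/\chi$, the matrix $\Sigma=(\ell-G)^{-1}$ satisfies

$$
\max_{a,a'}|\Sigma_{aa'}-\chi\mathbf 1_{a=a'}|\to0.\tag{B3}
$$

Consequently $M^{-1}\log\det(\ell-G)\to\chi^2/2-\log\chi$. By convexity in $\ell$, also $(\Sigma^2)_{11}=-\partial_\ell\Sigma_{11}\to\chi^2/(1-\chi^2)$.

As for the spherical spin glass [13], we compare with a Gaussian measure. Let $\gamma_\chi=\mathcal N(0,\Sigma/M)$ and $V=|u|^2$. Dropping the common factor $(2\pi/M)^{M/2}$, the measure $e^{M\mathcal H(u)}du$ equals

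$$
\exp\Big(M\Big[\frac{t+\ell}2V-\frac{V^2}4+\frac g4\sum_au_a^4-\frac{\chi^2}4+\frac{\log\chi}2+o(1)\Big]\Big)\gamma_\chi(du).\tag{B4}
$$

For $0\le R\le V$, define

$$
\Phi(R,V)=\frac{tV}2-\frac{V^2}4+\frac{gR^2}4+\inf_{0<\chi<1}\Big[\frac{V\chi}2+\frac{V-R}{2\chi}-\frac{\chi^2}4+\frac{\log\chi}2\Big].
$$

This function is upper semicontinuous, and continuous on $\{R<V\}$. It equals $-\infty$ on $\{R=V\}$ and tends to $-\infty$ as $V\to\infty$. For $0<R<V$, the infimum is attained at the unique solution of

$$
V=\chi+\frac R{1-\chi^2}.\tag{B5}
$$

*Lower bound.* Fix $0<R<V<K^2$ and take $\chi$ from (B5). The event $u_1\in[\sqrt R,\sqrt R+1/M]$ has $\gamma_\chi$-probability $e^{-MR/(2\chi)+o(M)}$. Given such a value of $u_1$, the conditional mean of $u$ has squared norm

$$
u_1^2(\Sigma^2)_{11}/\Sigma_{11}^2\to R/(1-\chi^2).
$$

The conditional covariance has trace tending to $\chi$ and norm $O(1/M)$. Thus $|u|^2\to V$ in conditional probability, while $\sum_a u_a^4\ge R^2$. By (B4) and the continuity of $\Phi$, the total mass of the ball is at least $e^{M(\max\Phi-o(1))}$.

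*Upper bound.* Fix $\epsilon>0$. As in [9], we separate finitely many large coordinates. Let $R(u)=\sum_au_a^2\mathbf 1_{u_a^2>\epsilon}$, and let $R_1(u)$ be the largest term of this sum. On the ball there are at most $K^2/\epsilon$ nonzero terms, and $\sum_a u_a^4\le RR_1+\epsilon K^2$. There are polynomially many choices for their positions, so (B3) and a Gaussian tail bound give

$$
\gamma_\chi\big(R(u)\ge r,\ |u|\le K\big)\le e^{-Mr/(2\chi)+o(M)}.
$$

Let $\mathcal F$ be a closed subset of $\{0\le R_1\le R\le V\le K^2\}$. Cover it by finitely many small neighborhoods and apply (B4) in each, with a nearly optimal $\chi$. The mass of $\{(R_1,R,V)\in\mathcal F\}$ is at most

$$
\exp\Big(M\Big[\sup_{\mathcal F}\Big(\Phi(R,V)-\frac g4R(R-R_1)\Big)+\epsilon K^2+o(1)\Big]\Big).
$$

Suppose that $\Phi$ has a unique maximizer $(R_*,V_*)$. Since $\epsilon$ is arbitrary, the two bounds and Theorem 2 show that $u=\sqrt{B/\rho}\,\boldsymbol p$ satisfies $|u|^2\to V_*$ and $\max_au_a^2\to R_*$, and that its second largest squared coordinate vanishes.

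*The maximizer.* On $R=0$, the function $\Phi$ equals $(tV+1+\log V)/2$ for $V\le1$, and $(t+2)V/2-(V^2+1)/4$ for $V\ge1$. Its unique maximum there is at $V=t+2$, with value

$$
\Phi_{\rm SG}=\frac{(t+2)^2-1}4.
$$

At an interior maximizer, stationarity gives $R=1/(g\chi)$ and $V=t+\chi+1/\chi$. Equation (B5) then becomes $t=\mathsf t(\chi)$, and $\Phi$ takes the value

$$
\varphi_t(\chi)=\frac{(t+\chi+1/\chi)^2}4-\frac1{4g\chi^2}-\frac{\chi^2}4+\frac{\log\chi}2.
$$

Differentiation gives

$$
\varphi_t'(\chi)=\frac{1-\chi^2}{2\chi^2}\big(\mathsf t(\chi)-t\big).
$$

The equation $\mathsf t(\chi)=t$ has at most two roots. At the larger root, or at a double root, $\varphi_t(\chi)\le\varphi_t(1)=\Phi_{\rm SG}-1/(4g)$. Only the smaller root $\chi(t)$ can therefore compete with $R=0$.

The difference $\varphi_t(\chi(t))-\Phi_{\rm SG}$ is the function $\Delta(t)$ of (7). We have just seen that it is negative at $t=\min\mathsf t$. Its derivative $(1-\chi)^2/(2\chi)$ is positive and increasing in $t$, so $\Delta$ has a unique zero $t_c$.

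For $t<t_c$, the unique maximizer is $(0,t+2)$, and $Y\to0$. For $t>t_c$, it is the interior point given by $\chi(t)$. Then $Y\to R_*/V_*$ and $M\max_ap_a^2\to DR_*/(Bt)$, which are the stated limits. ∎

## Appendix C. Extensive datasets

We prove Proposition 5, using the rescaled variables of Appendix A. Let $\mathbb P_0$ be the law under which the entries of $S$ are independent with law $P_{\Omega_s}$.

Condition on teacher weights with $|\hat{\boldsymbol\xi}|^2\le2N$ and $\hat\beta\Omega_{\hat\tau}|\hat{\boldsymbol\xi}|^2/N\le1-c$, an event that holds whp. Let $\hat\ell$ be the density of one teacher example relative to $P_{\Omega_s}^{\otimes N}$. The teacher's normalization is at least $1$, so sub-Gaussianity gives $\mathbb E_0\hat\ell^{1+c'}\le C$ for some $c'>0$. By Markov's inequality, whp under the teacher,

$$
\max_a\hat\ell(\boldsymbol s^a)\le N^{C_0},\qquad\prod_a\hat\ell(\boldsymbol s^a)\le e^{C_0N}.\tag{C1}
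$$

Events of $\mathbb P_0$-probability at most $e^{-2C_0N}$ are therefore negligible under the teacher. In particular, $\|W\|\le C$ whp.

Restricting to $x\le1/2$, where $z\le C$, gives $Z\ge e^{-CN}$. This is where $\Omega_\xi>0$ is used. The first-moment bound in Step 1 of Lemma A.3 has an arbitrarily large exponential rate, so it transfers to the teacher by (C1). That step now shows that $z(\eta)\le z_0$ whp, for a constant $z_0$.

For such $\eta$, the function $\Gamma_0(r)=1/2-A(r)/r^2$ is non-decreasing on $r>0$, and

$$
z_0\ge c\int_0^{r_0}e^{-r^2\Gamma_0(r)}dr\ge c\,r_0\,e^{-r_0^2\Gamma_0(r_0)_+}.
$$

Taking $r_0=ez_0/c$ yields $\Gamma_0(r_0)\ge r_0^{-2}$. Under the student's own generative law (1), the hidden unit therefore has Gaussian tails, uniformly in $\eta$. The field $h=\eta\cdot\boldsymbol s/\sqrt N$ has Gaussian tails too, since given $\boldsymbol s$ the hidden unit has absolute value at least $|h|-b$ with probability at least $1/2$.

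Condition the posterior on $z\le z_0$, and let $\langle\cdot\rangle_a$ be the corresponding measure without example $a$. The conditioned posterior probability of $\{|h_a|>r\}$ is

$$
\frac{\langle z^{-1}e^{\psi(h_a)}\mathbf 1_{|h_a|>r}\rangle_a}{\langle z^{-1}e^{\psi(h_a)}\rangle_a}\le z_0\,\big\langle z^{-1}e^{\psi(h_a)}\mathbf 1_{|h_a|>r}\big\rangle_a.
$$

Average over $\boldsymbol s^a$ on the event $\hat\ell(\boldsymbol s^a)\le N^{C_0}$. Since $z^{-1}e^{\psi(h_a)}$ is the density of the student's generative law, the result is at most $CN^{C_0}e^{-cr^2}$. Take $r=C'\sqrt{\log N}$ with $C'$ large and sum over $a$. As $p_a=h_a/\sqrt{NB}$, the proposition follows. ∎
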